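\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Sharp Growth Rates and Noise-Induced Instability for Multivalued Stochastic Delay Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider, on an infinite horizon, the equation with linear delayed drift, additive noise and convex potential $\varphi$
\[
dX(t)+\partial\varphi(X(t))\,dt\ni\big(\alpha X(t)+\beta Y(t)+\gamma Z(t)\big)dt+\sigma\,dW(t),
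\]
where $\alpha,\beta,\gamma\in\R$, $Y$ is a moving average of $X$ and $Z(t)=X(t-\delta)$. We find the smallest exponent $\rho^*$ for which the distance between two solutions is $O(e^{\rho^*t})$ uniformly in $\varphi$, $\sigma$ and the dimension.

For the drift $-aX(t-\delta)$, $a>0$, this exponent solves $\rho^*e^{\rho^*\delta}=a$, so it is positive for every $\delta>0$. For this drift we construct smooth, strongly convex potentials on $\R^6$ such that, with one-dimensional noise, a stationary solution has almost sure Lyapunov exponent arbitrarily close to $\rho^*$. If $a\delta\le1/8$, a potential of the same kind gives at least two invariant measures. Without noise, the equation is globally exponentially stable for every convex $\varphi$ minimized at $0$ whenever $a\delta<\pi/2$.
\end{abstract}

\textbf{AMS Classification subjects}: 60H10, 34K50, 37H15, 93D10.\smallskip

\textbf{Keywords or phrases}: Multivalued SDE with delay; Continuous dependence; Lyapunov exponent; Invariant measure.

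\section{Introduction}

A convex potential is usually regarded as a stabilizing part of a stochastic system, because its subdifferential never pushes two solutions apart. We show that it can be destabilizing in the presence of a delay, however short. We work with the stochastic delay variational inequality in $\R^d$
\begin{equation}\label{eq}
\left\{
\begin{array}{l}
dX(t)+\partial\varphi(X(t))\,dt\ni\big(\alpha X(t)+\beta Y(t)+\gamma Z(t)\big)dt+\sigma\,dW(t),\quad t>0,\medskip\\
X(t)=\xi(t),\quad t\in[-\delta,0],
\end{array}\right.
\end{equation}
where $\alpha,\beta,\gamma,\lambda\in\R$, $\delta>0$, $\sigma$ is a constant matrix, $\varphi$ is convex with minimum at $0$, and
\[
Y(t):=\int_{-\delta}^0e^{\lambda r}X(t+r)\,dr,\qquad Z(t):=X(t-\delta).
\]

Diomande \& Maticiuc \cite{DM} proved that such equations, with general Lipschitz coefficients, are well posed. Their treatment of the related control problem rests on two estimates on $[0,T]$: a moment bound and a bound on the distance between two solutions \cite[Propositions 6 and 7]{DM}. The constants do not depend on $\varphi$, but they come from Gronwall's inequality and grow exponentially with $T$. We ask how much of this growth can be removed when the equation without $\varphi$ is stable.

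The model case is the negative feedback
\begin{equation}\label{model}
dX(t)+\partial\varphi(X(t))\,dt\ni-aX(t-\delta)\,dt+\sigma\,dW(t),\qquad0<a\delta<\pi/2.
\end{equation}
Here two solutions approach each other exponentially fast if any one of the three ingredients is removed. For $\delta=0$ this is monotonicity, and for $\varphi=0$ it is classical \cite{HVL}. For $\sigma=0$ it follows from Proposition \ref{moment}, which also shows that the moment bound for (\ref{model}) holds uniformly in time.

The second estimate behaves differently. Put
\begin{equation}\label{rho}
F(z):=\alpha+\beta\int_{-\delta}^0e^{(\lambda+z)r}dr+\gamma e^{-z\delta},\qquad
\rho^*:=\sup\{\re z:\ z\in\mathbb{C},\ \re F(z)>\re z\}.
\end{equation}
We prove three results. In each of them the examples have $d=6$, a one-dimensional Brownian motion and a smooth, strongly convex potential with bounded Hessian.
\begin{itemize}
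\item The number $\rho^*$ is the best exponent in the continuous dependence estimate, if the constant is to be independent of $\varphi$ (Proposition \ref{upper} and Theorem \ref{sharp}). It is positive for every nonzero drift built from $Y$ and $Z$ alone.
\item If $\beta=0$ and $\gamma<0$, then for each $\rho<\rho^*$ there is one fixed potential with a stationary solution whose almost sure Lyapunov exponent exceeds $\rho$ (Theorem \ref{lyap}). For (\ref{model}) we have $\rho^*\to+a$ as $\delta\downarrow0$, whereas at $\delta=0$ every exponent is at most $-a$.
\item Equation (\ref{model}) can have two invariant measures whenever $a\delta\le1/8$. The same holds for the drift $\alpha X-aZ$ if $|\alpha|<a$ and $\delta$ is small (Theorem \ref{two}). For $\alpha<-a$ there is never more than one.
\end{itemize}

The multivalued equation without delay was studied in Asiminoaei \& R\u{a}\c{s}canu \cite{AR} and C\'epa \cite{Ce}. For delay equations, sufficient conditions for a unique invariant measure are given in Kinnally \& Williams \cite{KW} (with reflection in the orthant), Hairer, Mattingly \& Scheutzow \cite{HMS} and Butkovsky \& Scheutzow \cite{BS}. These uniqueness results use nondegenerate noise. Lingala \& Sri Namachchivaya \cite{LN} show that random perturbations can destabilize a linear delay equation that is already at the verge of instability. In our examples $a\delta$ may be arbitrarily small.

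The closest earlier work concerns the absolute stability of feedback systems. Proposition \ref{upper} is the classical passivity argument, and for $\beta=0$ it gives the exponent of Halanay's inequality \cite{Ha}. Proposition \ref{moment} adapts the multipliers of Popov and of Zames \& Falb \cite{ZF}. It is known that such multipliers control the size of solutions but not their differences: see Kulkarni \& Safonov \cite{KS}, Fromion \& Safonov \cite{FS} and Heath, Das \& Carrasco \cite{HDC}, who study systems with an external input. Kharitenko \& Scherer \cite{KhS} construct, in discrete time and in a sufficiently large dimension, destabilizing convex potentials when no multiplier exists. For (\ref{model}) a multiplier does exist, and the input cannot be chosen, since it is white noise. To our knowledge, the three lower bounds above are new.

The construction combines two known effects. First, a gradient system in which only one coordinate receives noise carries a stationary circulation, as in the Brownian gyrator of Filliger \& Reimann \cite{FR}. We use it to move a vector $\n\in\R^3$ along small, fast loops. Second, a vector that a stiff potential keeps orthogonal to $\n$ undergoes parallel transport, as in Kato \cite{Ka} and Berry \cite{Be}. It therefore turns at an almost constant speed with almost no loss of length. When it makes half a turn in time $\delta$, the negative feedback in (\ref{model}) becomes positive.

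Section 2 contains the assumptions, the two upper estimates and the construction, which shows that $\rho^*$ is optimal. Section 3 deals with stationary solutions: first the Lyapunov exponent, then the invariant measures.

\section{Estimates on an infinite horizon}

\subsection{Notations and assumptions}

We write $X_{[t]}:=X(t+\cdot)|_{[-\delta,0]}$, and $\|\cdot\|$ denotes the supremum norm on $[-\delta,0]$ or the associated operator norm. The drift in (\ref{eq}) is
\[
LX(t):=\int_{[-\delta,0]}X(t+r)\,\mu(dr)
\]
for a signed measure $\mu$, whose total variation is denoted by $\ell$. Thus $F(z)=\int e^{zr}\mu(dr)$. Our assumptions are:
\begin{itemize}
\item[$\mathrm{(H_1)}$] $\varphi:\R^d\to(-\infty,+\infty]$ is convex and l.s.c., $0\in\mathrm{Int}(\mathrm{Dom}(\varphi))$ and $\varphi\ge\varphi(0)=0$.
\item[$\mathrm{(H_2)}$] $W$ is a standard Brownian motion and $\sigma$ is a constant matrix, with Hilbert--Schmidt norm $|\sigma|$.
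\item[$\mathrm{(H_3)}$] $\xi\in\mathcal{C}\big([-\delta,0];\overline{\mathrm{Dom}(\varphi)}\big)$ and $\varphi(\xi(0))<\infty$.
\end{itemize}

By \cite[Theorem 8 and Proposition 5]{DM}, equation (\ref{eq}) then has a unique solution $(X,K)=(X^\xi,K^\xi)$. This is a continuous adapted pair such that $\E\sup_{t\le T}|X(t)|^2<\infty$ for all $T$, $K$ has locally bounded variation, $\varphi(X)$ is locally integrable, $dX+dK=LX\,dt+\sigma\,dW$, and, as measures,
\begin{equation}\label{sub}
\langle X(t)-u(t),dK(t)\rangle\ge\big(\varphi(X(t))-\varphi(u(t))\big)dt\quad\text{for every continuous }u.
\end{equation}
In particular, $\langle X-X',dK-dK'\rangle\ge0$ for any two solutions.

\begin{definition}
A potential satisfying $\mathrm{(H_1)}$ is \emph{regular} if it belongs to $C^\infty(\R^d)$ and $c_1I\le D^2\varphi\le c_2I$ for some $c_1,c_2>0$, which may depend on $\varphi$.
\end{definition}

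The number $\rho^*$ in (\ref{rho}) is finite. Indeed, $|F|\le\ell$ on $\{\re z\ge0\}$, so $\rho^*\le\ell$. Also, the entire function $F(z)-z$ is not constant, so its real part takes positive values.

\begin{example}
If $\beta=0$, then $\rho^*$ is the real root of
\begin{equation}\label{hal}
\rho=\alpha+|\gamma|e^{-\rho\delta},
\end{equation}
and it has the sign of $\alpha+|\gamma|$. If $\alpha=0$ and $(\beta,\gamma)\ne(0,0)$, then
\[
\re F(i\nu)=\gamma\cos\nu\delta+\beta e^{-\lambda\delta}\,\frac{\sin\nu\delta}{\nu}+O(\nu^{-2})
\]
is positive for some large $\nu$, and hence $\rho^*>0$.
\end{example}

The moment bound for (\ref{model}) is uniform in time throughout the stability range of the linear equation.

\begin{proposition}\label{moment}
Assume $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ and $0<a\delta<\pi/2$. There are $C,\eta>0$, depending only on $a$ and $\delta$, such that the solution of (\ref{model}) satisfies
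\[
\E|X(T)|^2\le C\big(e^{-2\eta T}\|\xi\|^2+|\sigma|^2\big),\qquad T\ge0.
\]
\end{proposition}

\begin{proof}
Rescale time so that $\delta=1$. Fix $T$ and redefine $X$ on $(T,\infty)$ as the solution of $\dot X(t)=-aX(t-1)$. This equation is exponentially stable, so for small $\eta,\tau>0$ all the integrals below converge. Put
\[
\bar X(t):=\frac1\tau\int_0^te^{-(t-r)/\tau}X(r)\,dr,\qquad v:=\frac{X-\bar X}{\tau}=\frac{d\bar X}{dt}.
\]
Jensen's inequality and $\varphi(0)=0$ give $\varphi(\bar X(t))\le\frac1\tau\int_0^te^{-(t-r)/\tau}\varphi(X(r))dr$. Using (\ref{sub}) with $u=0$ and with $u=\bar X$, we get
\[
\int_0^Te^{2\eta t}\langle X+v,dK\rangle\ge\Big(1-\frac{2\eta}{1-2\eta\tau}\Big)\int_0^Te^{2\eta t}\varphi(X)\,dt\ge0.
\]
Since $\tau\,dv=dX-v\,dt$, It\^o's formula for $\frac12e^{2\eta t}(|X|^2+\tau|v|^2)$ now yields
\begin{equation}\label{popov}
\E\int_0^\infty e^{2\eta t}\Big[|v|^2+a\langle X+v,X(t-1)\rangle-\eta\big(|X|^2+\tau|v|^2\big)\Big]dt\le C\big(\|\xi\|^2+|\sigma|^2e^{2\eta T}\big).
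\end{equation}
Let $I:=\E\int_0^\infty e^{2\eta t}|X|^2dt$. Replacing $X(t-1)$ by $0$ for $t<1$ changes the left side by at most $C\|\xi\|I^{1/2}$. By Plancherel's theorem, what remains is a quadratic form in $e^{\eta t}X(t)\mathbf{1}_{t\ge0}$ with symbol
\[
P_{\tau,\eta}(\nu)=|h|^2+a\re\big[(1+\bar h)e^{-z}\big]-\eta(1+\tau|h|^2),\qquad z=i\nu-\eta,\quad h=\frac{z}{1+\tau z}.
\]

We claim that $\inf_\nu P_{\tau,\eta}>0$ for small $\tau$ and $\eta$. We have
\[
P_{0,0}(\nu)=\Big(1-\frac{2a}\pi\Big)\nu^2+\frac{2a}\pi Q(\nu),\qquad Q(\nu):=\nu^2+\frac\pi2(\cos\nu-\nu\sin\nu).
\]
The even function $Q$ vanishes at $\pi/2$. Its derivative $2\nu-\pi\sin\nu-\frac\pi2\nu\cos\nu$ is negative on $(0,\pi/2)$ and positive on $(\pi/2,3\pi/2)$. For $\nu\ge3\pi/2$ we have $Q(\nu)\ge\nu^2-\frac\pi2(1+\nu)>0$. Hence $Q\ge0$, and $P_{0,0}>0$ because $Q(0)>0$. This proves the claim for $|\nu|\le20$, by uniform convergence. If $|\nu|\ge20$ and $\tau,\eta\le1/20$, then $1/|h|\le1/|\nu|+\tau\le1/10$, so $P_{\tau,\eta}\ge\frac12|h|^2-\pi(1+|h|)-1\ge1$.

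Fix such $\tau$ and $\eta$. Then (\ref{popov}) gives $I\le C(\|\xi\|^2+|\sigma|^2e^{2\eta T})$. Moreover, for $0\le s\le T$,
\[
\E|X(T)|^2\le\E|X(s)|^2+a\int_s^T\E\big(|X(t)|^2+|X(t-1)|^2\big)dt+|\sigma|^2(T-s).
\]
For $T\ge2$ we average over $s\in[T-1,T]$ and use the bound on $I$. For $T\le2$ we use Gronwall's inequality.
\end{proof}

For the difference of two solutions, monotonicity alone gives the following.

\begin{proposition}\label{upper}
Assume $\mathrm{(H_1)}$--$\mathrm{(H_3)}$. There is $C$, depending only on $\mu$ and $\delta$, such that almost surely
\[
|X^\xi(T)-X^{\xi'}(T)|\le Ce^{\rho^*T}\|\xi-\xi'\|,\qquad T\ge0.
\]
\end{proposition}

\begin{proof}
The difference $D:=X^\xi-X^{\xi'}$ satisfies $\frac12d|D|^2\le\langle D,LD\rangle dt$. In particular $|D(t)|\le e^{\ell t}\|\xi-\xi'\|$. With $u(t):=e^{-\rho^*t}D(t)\mathbf{1}_{[0,T]}(t)$ we obtain
\[
\frac12|u(T)|^2\le C\|\xi-\xi'\|^2+\int_\R\Big\langle u(t),\int e^{\rho^*r}u(t+r)\,\mu(dr)-\rho^*u(t)\Big\rangle dt.
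\]
The first term on the right accounts for the initial paths, which enter only when $t\le\delta$. The integral equals $\frac1{2\pi}\int(\re F(\rho^*+i\nu)-\rho^*)|\hat u(\nu)|^2d\nu$. It is nonpositive by (\ref{rho}) and the continuity of $F$.
\end{proof}

Proposition \ref{moment} used the subdifferential structure, and Proposition \ref{upper} did not. The main result of this section says that here the structure gives no gain, even for expectations. From now on $\e:=(1,0,\dots,0)^\top$.

\begin{theorem}\label{sharp}
Let $d=6$, let $W$ be one-dimensional and let $\sigma=\e$. Suppose that $C$ and $\rho$ are such that
\begin{equation}\label{weak}
|\E X^\xi(T)-\E X^{\xi'}(T)|\le Ce^{\rho T}\|\xi-\xi'\|
\end{equation}
for all regular potentials, all $\xi,\xi'$ and all $T\ge0$. Then $\rho\ge\rho^*$.
\end{theorem}

\begin{remark}
Add a bounded control $u(t)$ to the drift and let $V(\xi)=\inf_u\E h(X^{\xi,u}(T))$, where $h$ is $1$-Lipschitz. The proof of Proposition \ref{upper} is unchanged, so $V$ has Lipschitz constant at most $Ce^{\rho^*T}$. Theorem \ref{sharp}, with $h$ linear and control set $\{0\}$, shows that no smaller exponent holds uniformly in $\varphi$.
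\end{remark}

\subsection{Proof of Theorem \ref{sharp}}

The construction has parameters $\omega\in\R$ and $\bar c\ge c>0$, and a small parameter $\epsilon>0$. It will be used again in Section 3. We work with $\sigma=\epsilon^{-1/2}\e$. This is no restriction, because $\sqrt\epsilon X$ then solves (\ref{eq}) with $\sigma=\e$ and the potential $\epsilon\varphi(\cdot/\sqrt\epsilon)$. We extend $W$ to a two-sided Brownian motion. Constants do not depend on $\epsilon$ unless this is indicated.\medskip

\noindent\textrm{A.} \textit{The potential}

Write points of $\R^6$ as $(s,x)$, with $s=(s_0,s_1,s_2)$ and $x=(p,q)\in\R^2\times\R$, and put $\hat s:=(s_1,s_2)$. The noise acts on $s_0$ only. Let
\[
\Phi(s):=\frac12|s|^2+G(s_1-s_0)+\frac12(s_2-s_1)^2,\qquad G(u):=\sqrt{1+u^2}-1.
\]
The Hessian of $\Phi$ is bounded and at least $I$. Since $|G'|\le1$,
\begin{equation}\label{Phi}
\langle\hat s,\nabla_{\hat s}\Phi(s)\rangle\ge|\hat s|^2-|\hat s|,\qquad|\nabla_{\hat s}\Phi(s)|\le3|\hat s|+1.
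\end{equation}
By strong convexity, the solutions of
\[
d\Sigma=-\epsilon^{-1}\nabla\Phi(\Sigma)\,dt+\epsilon^{-1/2}\e\,dW
\]
started from $0$ at time $-j$ converge, as $j\to\infty$, to a square integrable stationary solution $\Sigma$. It is a function of the past increments of $W$, hence ergodic. The law of $\Sigma(\epsilon\,\cdot)$ does not depend on $\epsilon$, and $|\hat\Sigma|\le1$ by (\ref{Phi}).

We have $\epsilon\dot\Sigma_2=\Sigma_1-2\Sigma_2$, and $\E[\Sigma_2\dot\Sigma_2]=0$ by stationarity. Therefore
\begin{equation}\label{theta}
\theta:=\E\big[\Sigma_1(\Sigma_1-2\Sigma_2)\big]=\E(\Sigma_1-2\Sigma_2)^2>0.
\end{equation}
Indeed, if $\theta=0$, then $\Sigma_2$ and $\Sigma_1$ are constant in time. The equation for $\Sigma_1$ and the injectivity of $G'$ then make $\Sigma_0$ constant, although its quadratic variation is positive.

Define
\[
m(s):=\sqrt\epsilon\Big(\frac\omega\theta s_1,\,s_2\Big)\in\R^2,\qquad\n(s):=(-m(s),1)\in\R^3,\qquad\Psi(s,x):=\frac{\langle\n(s),x\rangle^2}{2\epsilon^2}.
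\]
With $y=\langle\n(s),x\rangle$ we have $D^2\Psi\ge\epsilon^{-2}yD^2y$, and $D^2y$ is a constant matrix. So we can choose $r_0>0$, depending on $\epsilon$, such that
\begin{equation}\label{small}
D^2\Psi\ge-\tfrac12\min(c,1)I\quad\text{and}\quad|\nabla_s\Psi|\le1\qquad\text{on }\{|\hat s|\le6,\ |x|\le2r_0\}.
\end{equation}
Take smooth functions $\kappa,\chi,\Gamma$ on $[0,\infty)$ as follows:
\begin{itemize}
\item $\kappa$ is nondecreasing, equal to $c$ on $[0,r_0/4]$ and to $\bar c$ on $[r_0/2,\infty)$;
\item $\chi=1$ on $[0,4]$ and $\chi=0$ on $[5,\infty)$;
\item $\Gamma$ is convex, $\Gamma=0$ on $[0,3]$ and $\Gamma'=1$ on $[4,\infty)$.
\end{itemize}
With $N:=|\hat s|^2/9+|x|^2/r_0^2$, set
\begin{equation}\label{pot}
\varphi(s,x):=\frac1\epsilon\Phi(s)+\int_0^{|x|}u\kappa(u)\,du+\chi(N)\Psi(s,x)+A\,\Gamma(N).
\end{equation}

For $\epsilon\le1$, the sum of the first two terms has Hessian at least $\min(c,1)I$, and the last term is convex. On $\{N\le4\}$ the third term is controlled by (\ref{small}). As a function of $(\hat s,x)$, the third term has compact support, and on $\{N\ge4\}$ the last term has the constant positive definite Hessian $AD^2N$. Hence $\varphi$ is strongly convex for large $A=A(\epsilon)$. Its Hessian is bounded, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Thus $\varphi$ is regular.

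Call a solution $X=(S,x)$ \emph{confined} if $|\hat S|\le3$ and $|x|\le r_0$ at all times. In this region $N\le2$, and (\ref{eq}) reads
\begin{align}
dS&=-\epsilon^{-1}\nabla\Phi(S)\,dt+\big(LS-\nabla_s\Psi(S,x)\big)dt+\epsilon^{-1/2}\e\,dW,\label{S}\\
\dot x&=-\epsilon^{-2}\n\n^\top x-\kappa(|x|)x+Lx.\label{x}
\end{align}
Here and below, $\n=\n(S(t))$ and $m=m(S(t))$.

Assume $\epsilon(3\ell+1)<1$, and let $S=0$ on $[-\delta,0]$. Then $|\hat S|$ cannot reach $3$ as long as $|x|\le r_0$. At the first such time, (\ref{Phi}) and (\ref{small}) would give
\begin{equation}\label{conf}
\epsilon\,\frac{d}{dt}|\hat S|\le-2+\epsilon(3\ell+1)<0.
\end{equation}
Since $\varphi$ is even in $x$, the solution with $\xi=0$ has $x\equiv0$, and so it is confined.\medskip

\noindent\textrm{B.} \textit{The area swept by $m$}

Let $J:=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and
\[
\Delta(t,T):=\sup_{0\le u\le T}\Big|\int_t^{t+u}\big(\dot m\,m^\top-\omega J\big)dr\Big|.
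\]

\begin{lemma}\label{clock}
For small $\epsilon$ there is a confined stationary solution $(S^*,0)$ which is a function of the past increments of $W$ and does not depend on $c$, $\bar c$ or $r_0$.

Let $(S,x)$ be either this solution or a confined solution with $S=0$ on $[-\delta,0]$. Then, for $t\ge0$,
\begin{equation}\label{m}
|m(t)|\le C_0\sqrt\epsilon,\qquad|\dot m(t)|\le C_0/\sqrt\epsilon,\qquad\E|S(t)|^2\le C_0,
\end{equation}
where $C_0$ depends only on $\omega$. Moreover, for each $T$, uniformly over such solutions,
\begin{equation}\label{Delta}
\lim_{\epsilon\to0}\ \sup_{t\ge0}\E\Delta(t,T)=0.
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds in (\ref{m}) hold for every confined solution, by (\ref{Phi}), (\ref{small}) and (\ref{S}). If $S=0$ on $[-\delta,0]$, strong convexity gives
\[
|S(t)-\Sigma(t)|\le e^{-t/\epsilon}|\Sigma(0)|+\int_0^te^{-(t-u)/\epsilon}\big(|LS(u)|+1\big)du.
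\]
Thus $M:=\sup_{t\le T}\|S(t)\|_{L^2}$ satisfies $M\le2\|\Sigma(0)\|_{L^2}+\epsilon(\ell M+1)$. This proves the third bound, and also
\begin{equation}\label{close}
\|S(t)-\Sigma(t)\|_{L^2}\le C\big(e^{-t/\epsilon}+\epsilon\big).
\end{equation}

Let $(S^j,0)$ be the solution started at time $-j$ from the zero path. For $j'>j$ and $t\ge-j$, the difference $D=S^{j'}-S^j$ satisfies $\frac d{dt}|D|\le-\epsilon^{-1}|D|+\ell\|D_{[t]}\|$. Since $\epsilon^{-1}>\ell$, Halanay's inequality \cite{Ha} gives $|D(t)|\le e^{-\eta(t+j)}\|S^{j'}_{[-j]}\|$ for some $\eta=\eta(\epsilon)>0$. By (\ref{m}) and (\ref{S}), $\E\|S^{j'}_{[-j]}\|^2\le C(\epsilon)$. So $S^j$ converges in $L^2$, locally uniformly in time, as $j\to\infty$ through the reals. The limit $S^*$ has the stated properties and inherits (\ref{m}) and (\ref{close}).

Finally, $\dot m\,m^\top-m_1\dot m_2J$ is the derivative of a matrix whose entries are quadratic forms in $m$. Its integral over any interval is therefore $O(\epsilon)$. By (\ref{S}),
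\[
m_1\dot m_2=\frac\omega\theta S_1(S_1-2S_2)+O(\epsilon).
\]
Using (\ref{close}) and the stationarity of $\Sigma$, we get
\[
\E\Delta(t,T)\le C(1+T)\epsilon+\frac{|\omega|}\theta\,\E\sup_{u\le T}\Big|\int_0^u\big(\Sigma_1(\Sigma_1-2\Sigma_2)-\theta\big)dr\Big|.
\]
The last term tends to $0$ by (\ref{theta}), Birkhoff's theorem for $\Sigma(\epsilon\,\cdot)$ and bounded convergence.
\end{proof}

In the rest of the paper, $\n$ is always evaluated along one of the solutions in Lemma \ref{clock}, and $\epsilon$ is so small that $1\le|\n|\le2$.\medskip

\noindent\textrm{C.} \textit{The stiff term acts as a rotation}

Let $U(t,u)$ be the propagator of $\dot x=-\epsilon^{-2}\n\n^\top x$. It is a contraction for $t\ge u$. Define also $R(t)(p,q):=(e^{t\omega J}p,0)$.

\begin{lemma}\label{rot}
For $0\le t_0\le u\le t\le t_0+T$,
\[
|U(t,u)-R(t-u)|\le C\big(\Delta(t_0,T)+\sqrt\epsilon+e^{-(t-u)/\epsilon^2}\big),
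\]
where $C$ depends only on $\omega$ and $T$.
\end{lemma}

\begin{proof}
Let $x=(p,q)$ be a solution with $|x(u)|=1$, so that $|x|\le1$ afterwards. Put $y:=\langle\n,x\rangle=q-\langle m,p\rangle$. Then $\dot y=-\epsilon^{-2}|\n|^2y-\langle\dot m,p\rangle$, and (\ref{m}) gives
\begin{equation}\label{y}
|y(t)|\le2e^{-(t-u)/\epsilon^2}+C_0\epsilon^{3/2}.
\end{equation}
Since $\dot p=\epsilon^{-2}ym$ and $\dot q=-\epsilon^{-2}y$, the stiff terms cancel for $w:=p+qm$, and $\dot w=q\dot m$. Substituting $q=y+\langle m,w\rangle-q|m|^2$, we find
\[
\dot w=\dot m\,m^\top w+g,\qquad g:=(y-q|m|^2)\dot m.
\]
By (\ref{m}) and (\ref{y}), $\int_u^t|g|\le C\sqrt\epsilon$ and $|\dot m\,m^\top|\le C_0^2$. Hence $|w|$ and $\int_u^t|\dot w|$ are bounded.

Put $B(r):=\int_u^r(\dot m\,m^\top-\omega J)$, so that $|B|\le2\Delta(t_0,T)$. Then
\[
w(t)-e^{(t-u)\omega J}w(u)=\int_u^te^{(t-r)\omega J}\big(\dot B(r)w(r)+g(r)\big)dr.
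\]
After an integration by parts, the right side is at most $C(\Delta(t_0,T)+\sqrt\epsilon)$ in norm. We conclude using $|w-p|\le C_0\sqrt\epsilon$, $|q|\le|y|+C_0\sqrt\epsilon$ and (\ref{y}).
\end{proof}

\noindent\textrm{D.} \textit{The limit equation}

Let $L'$ be the delay operator given by a finite complex measure on $[-\delta,0]$, of total variation $\ell'$. On $\mathcal{C}([-\delta,0];\mathbb{C}^3)$, let $M^\epsilon_T:v_{[0]}\mapsto v_{[T]}$ be the solution operator of
\begin{equation}\label{lin}
\dot v=-\epsilon^{-2}\n\n^\top v+L'v.
\end{equation}
Let $M^0_T$ map an initial path $(p_{[0]},q_{[0]})$ to $(p_{[T]},0)$, where
\begin{equation}\label{lim}
\dot p=\omega Jp+L'p.
\end{equation}

\begin{lemma}\label{conv}
We have $\|M^\epsilon_T\|\le e^{\ell'T}$. For $T>\delta$, $\E\|M_T^\epsilon-M_T^0\|\to0$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
Let $\|v_{[0]}\|\le1$. The formula
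\[
v(t)=U(t,0)v(0)+\int_0^tU(t,u)L'v(u)\,du
\]
gives the first claim. Let $v^0$ equal $v$ on $[-\delta,0]$ and $(p,0)$ on $(0,T]$. For $t>0$ it satisfies the same formula with $R(t-u)$ in place of $U(t,u)$. Since $D:=v-v^0$ vanishes on $[-\delta,0]$, we have $\int_0^t|L'D|\le\ell'\int_0^t|D|$. By Lemma \ref{rot},
\[
|D(t)|\le C\big(\Delta(0,T)+\sqrt\epsilon+e^{-t/\epsilon^2}\big)+\ell'\int_0^t|D(u)|\,du.
\]
For $T>\delta$, Gronwall's inequality gives $\|D_{[T]}\|\le C(\Delta(0,T)+\sqrt\epsilon)$, uniformly in $v_{[0]}$. Now apply (\ref{Delta}).
\end{proof}

We can now prove Theorem \ref{sharp}. Take $z\in\mathbb{C}$ with $\re F(z)>\re z$, and choose
\[
c=\bar c:=\re F(z)-\re z,\qquad\omega:=\operatorname{Im}(z-F(z)).
\]
Then $z=i\omega-c+F(z)$. Hence $p(t):=(\re e^{zt},\operatorname{Im}e^{zt})$ solves (\ref{lim}) with $L'=L-c$.

At the points $(s,0)$ with $|\hat s|\le3$, the Hessian of (\ref{pot}) is block diagonal, and its $x$-block is $\epsilon^{-2}\n\n^\top+cI$. So the pathwise derivative of $X^\xi$ at $\xi=0$, in the direction $(0,(p_{[0]},0))$, is $(0,v)$, where $v$ solves (\ref{lin}) with $L'=L-c$. The difference quotients are bounded, by Proposition \ref{upper}. Therefore (\ref{weak}) implies $|\E v(T)|\le Ce^{\rho T}\|p_{[0]}\|$.

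Letting $\epsilon\to0$ and using Lemma \ref{conv}, we get $e^{T\re z}\le Ce^{\rho T}\|p_{[0]}\|$ for every $T>\delta$. Thus $\rho\ge\re z$, and taking the supremum over $z$ gives $\rho\ge\rho^*$.\ \rule{0.5em}{0.5em}

\section{Stationary solutions}

In the preceding proof $\epsilon$ tends to $0$ on a fixed horizon. We now fix the potential and let time tend to infinity. This needs further arguments, because the noise produces arbitrarily long periods during which the rotation fails.

Throughout this section the drift is $\alpha X(t)-aX(t-\delta)$ with $a>0$, and we use (\ref{pot}) with
\[
\omega:=\pi/\delta,\qquad\text{so that}\qquad e^{\delta\omega J}=-I.
\]
The next lemma says that the stiff term dissipates almost nothing, for every realization of the noise.

\begin{lemma}\label{cone}
Let $B\ge0$. Suppose that $\dot x=-\epsilon^{-2}\n\n^\top x+g$ on $[0,t_1]$, where $g$ is continuous, $|g|\le B|x|$, $x(0)\ne0$ and $\langle\n(0),x(0)\rangle=0$. If $\epsilon$ is small, depending only on $B$ and $C_0$, then on $[0,t_1]$
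\[
|\langle\n,x\rangle|\le2C_0\epsilon^{3/2}|x|,\qquad\frac d{dt}\log|x|\ge\frac{\langle x,g\rangle}{|x|^2}-4C_0^2\epsilon.
\]
\end{lemma}

\begin{proof}
The function $x$ does not vanish, because $|\dot x|\le(4\epsilon^{-2}+B)|x|$. For $u:=\langle\n,x\rangle/|x|$ we have
\[
\frac d{dt}\log|x|=-\frac{u^2}{\epsilon^2}+\frac{\langle x,g\rangle}{|x|^2},\qquad
\dot u=-\frac{|\n|^2-u^2}{\epsilon^2}\,u+\frac{\langle\dot\n,x\rangle+\langle\n,g\rangle}{|x|}-u\,\frac{\langle x,g\rangle}{|x|^2}.
\]
For small $\epsilon$, at any time when $|u|=2C_0\epsilon^{3/2}\le\frac12$,
\[
\frac d{dt}|u|\le-\frac32C_0\epsilon^{-1/2}+C_0\epsilon^{-1/2}+3B<0.
\]
So $|u|$ never reaches this level, and both claims follow.
\end{proof}

\subsection{The Lyapunov exponent}

Let $\varphi$ be regular, and let $X^*$ be a stationary solution which is a function of the past increments of $W$. Let $\mathcal{M}_t$ be the solution operator, on $\mathcal{C}([-\delta,0];\R^d)$, of the variational equation
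\[
\dot v=-D^2\varphi(X^*(t))\,v+Lv.
\]
By Kingman's theorem, $t^{-1}\log\|\mathcal{M}_t\|$ converges almost surely to a constant, the \emph{top Lyapunov exponent} of $X^*$. The proof of Proposition \ref{upper} shows that it is at most $\rho^*$.

Convergence on finite horizons gives only upper bounds for Lyapunov exponents. We obtain a lower bound from subharmonicity in a complex parameter, an idea due to Herman \cite{He}. We use the Brelot--Cartan theorem in the following form \cite[Section 3.4]{Ra}. If the functions $u_j$ are subharmonic and locally uniformly bounded above on a domain in $\mathbb{C}$, then the upper semicontinuous regularization of $u=\limsup_ju_j$ is subharmonic (possibly $\equiv-\infty$) and equals $u$ outside a polar set. A polar set contains no segment.

\begin{theorem}\label{lyap}
Let $\alpha\in\R$, $\beta=0$, $\gamma=-a<0$ and $\delta>0$, and let $d=6$ and $\sigma=\e$. For every $\rho<\rho^*$ there is a regular potential for which (\ref{eq}) has an ergodic stationary solution with top Lyapunov exponent greater than $\rho$.
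\end{theorem}

\begin{proof}
Take $\bar c=c$, to be chosen at the end, and $X^*=(S^*,0)$. The $x$-component of the variational equation decouples:
\[
\dot v=-\epsilon^{-2}\n\n^\top v+(\alpha-c)v-av(t-\delta).
\]
The substitution $v=e^{(\alpha-c)t}f$ turns it into
\begin{equation}\label{zeta}
\dot f=-\epsilon^{-2}\n\n^\top f-\zeta f(t-\delta),
\end{equation}
with $\zeta=\zeta_c:=ae^{(c-\alpha)\delta}$. The process $\n$ does not depend on $c$. We keep it fixed and let $\zeta$ in (\ref{zeta}) range over $\mathbb{C}$. Denote the solution operator by $M_T^\epsilon(\zeta)$ and its almost sure exponent by
\[
\Lambda_\epsilon(\zeta):=\lim_{T\to\infty}\frac1T\E\log\|M_T^\epsilon(\zeta)\|=\inf_{T>0}\frac1T\E\log\|M_T^\epsilon(\zeta)\|\le|\zeta|.
\]
It suffices to find $c>0$ and $\epsilon$ such that $\alpha-c+\Lambda_\epsilon(\zeta_c)>\rho$.

By the method of steps, $M_T^\epsilon(\zeta)$ is a polynomial in $\zeta$. So $\log\|M_T^\epsilon(\zeta)\|$ is subharmonic, and by Fatou's lemma and Fubini's theorem its expectation is subharmonic too. Along $T=2^j$ the limit above is decreasing. Hence $\Lambda_\epsilon$ is subharmonic. Lemma \ref{cone} with $g=0$ gives
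\begin{equation}\label{zero}
\Lambda_\epsilon(0)\ge-4C_0^2\epsilon.
\end{equation}

By Jensen's inequality and Lemma \ref{conv}, $\limsup_{\epsilon\to0}\Lambda_\epsilon(\zeta)\le T^{-1}\log\|M_T^0(\zeta)\|$ for every $T>\delta$. In the limit equation $\dot p=\omega Jp-\zeta p(t-\delta)$, put $p=e^{t\omega J}\tilde p$. Since $e^{\delta\omega J}=-I$, the sign of the feedback is reversed:
\[
\frac{d\tilde p}{dt}(t)=\zeta\,\tilde p(t-\delta).
\]
The growth rate of a linear autonomous retarded equation is the largest real part of its characteristic roots \cite[Chapter 7]{HVL}. Letting $T\to\infty$, we obtain
\begin{equation}\label{usc}
\limsup_{\epsilon\to0}\Lambda_\epsilon(\zeta)\le\Lambda_0(\zeta):=\max\{\re z:\ z=\zeta e^{-z\delta}\}.
\end{equation}

For real $\zeta\ge0$ there is a real root $z_0\ge0$, and it is simple. Any root with $\re z\ge z_0$ satisfies $|z|=\zeta e^{-\delta\re z}\le z_0$, so it equals $z_0$. Also, the roots with $\re z\ge-1$ always lie in the disc $|z|\le|\zeta|e^\delta$. By Hurwitz's theorem and the implicit function theorem, $z_0$ extends holomorphically to nearby complex $\zeta$ and remains the rightmost root. Thus $\Lambda_0$ is harmonic on a connected open set $\mathcal{O}\supset[0,\infty)$.

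Take $\epsilon_j\to0$, let $u:=\limsup_j\Lambda_{\epsilon_j}$, and let $u^*$ be its upper semicontinuous regularization. On $\mathcal{O}$ the function $u^*-\Lambda_0$ is subharmonic. It is nonpositive by (\ref{usc}), and it vanishes at $0$ by (\ref{zero}). By the maximum principle it vanishes identically. Hence $u=\Lambda_0$ on $\mathcal{O}$ outside a polar set. In particular, $u(\zeta_c)=\Lambda_0(\zeta_c)$ for some arbitrarily small values of $c>0$.

By (\ref{hal}), $\alpha-c+\Lambda_0(\zeta_c)\to\rho^*$ as $c\to0$. We can therefore fix $c>0$ with $\alpha-c+u(\zeta_c)>\rho$, and then choose $j$ with $\alpha-c+\Lambda_{\epsilon_j}(\zeta_c)>\rho$.
\end{proof}

\subsection{Non-uniqueness of the invariant measure}

By an invariant measure we mean an invariant probability measure of the Markov process $X_{[t]}$. If $\alpha<-a$, then $\rho^*<0$, and Proposition \ref{upper} shows that there is at most one, whatever $\delta$, $\varphi$ and $\sigma$. The next theorem shows that the threshold $\alpha=-a$ is exact, even for arbitrarily short delays. Its proof combines a small delay estimate in the spirit of Driver \cite{Dr} with the logarithmic argument used in stochastic persistence (see Bena\"im \cite{Bn}).

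\begin{theorem}\label{two}
Let $\beta=0$, $\gamma=-a$, $d=6$ and $\sigma=\e$. Suppose that
\[
|\alpha|<a,\qquad0<a\delta\le\tfrac18,\qquad\vartheta:=\alpha+a\big(2-e^{3a\delta}\big)>0.
\]
Then there is a regular potential for which (\ref{eq}) has at least two invariant measures. The conditions hold if $\alpha=0$ and $0<a\delta\le1/8$, and also for every $|\alpha|<a$ once $\delta$ is small enough.
\end{theorem}

\begin{proof}
Take $c:=\vartheta/2$ and $\bar c:=\alpha+3a/2>c$, so that $|\kappa-\alpha|\le3a/2$. The law of $(S^*_{[0]},0)$ is one invariant measure. To find a second, start from the constant path $S=0$, $x=(r_0/2,0,0)$.

This solution is confined. Indeed, at a first time when $|x|=r_0$, equation (\ref{x}) would give $\frac d{dt}|x|\le-\frac32ar_0+ar_0<0$, and (\ref{conf}) applies to $\hat S$. Equation (\ref{x}) has the form required in Lemma \ref{cone}, with
\[
g(t)=\big(\alpha-\kappa(|x(t)|)\big)x(t)-ax(t-\delta).
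\]

Let $t_1:=\inf\{t\ge0:|x(t-\delta)|>1.48\,|x(t)|\}$. Up to time $t_1$ we have $|g|\le2.98\,a|x|$. For small $\epsilon$, Lemma \ref{cone} then gives $\frac d{dt}\log|x|\ge-3a$. If $t_1$ were finite, we would have $x(t_1)\neq0$ and
\[
|x(t_1-\delta)|\le e^{3/8}|x(t_1)|<1.46\,|x(t_1)|,
\]
which contradicts the definition of $t_1$. So $t_1=\infty$, and the conclusions of Lemma \ref{cone} hold at all times.

For $t\ge\delta$, variation of constants gives
\[
|x(t)-U(t,t-\delta)x(t-\delta)|\le3a\int_{t-\delta}^t|x(u)|\,du\le\big(e^{3a\delta}-1\big)|x(t)|.
\]
We have $R(\delta)(p,q)=(-p,0)$ and $|q|\le|\langle\n,x\rangle|+|m||p|\le C\sqrt\epsilon\,|x|$. Hence Lemma \ref{rot} yields
\[
|x(t)+x(t-\delta)|\le\Big(e^{3a\delta}-1+C\Delta(t-\delta,\delta)+C\sqrt\epsilon\Big)|x(t)|.
\]
Since $\langle x,g\rangle=(\alpha+a-\kappa)|x|^2-a\langle x(t),x(t)+x(t-\delta)\rangle$, Lemma \ref{cone} now gives
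\[
\frac d{dt}\log|x(t)|\ge\vartheta-\kappa(|x(t)|)-C\big(\Delta(t-\delta,\delta)+\sqrt\epsilon\big).
\]
The integral of the left side over $[\delta,T]$ is at most $\log2+3a\delta$, because $|x(T)|\le r_0$ and $|x(\delta)|\ge e^{-3a\delta}r_0/2$. By (\ref{Delta}), we can fix $\epsilon$ so small that
\begin{equation}\label{pers}
\liminf_{T\to\infty}\frac1T\int_0^T\E\kappa(|x(t)|)\,dt\ge\frac34\vartheta.
\end{equation}

By (\ref{m}), $\sup_t\E|X(t)|^2<\infty$, and the full drift $-\nabla\varphi(X)+LX$ is Lipschitz. So for $t\ge\delta$ the segment $X_{[t]}$ is the sum of a Brownian segment with a fixed law and a term bounded in $L^2(\Omega;H^1(-\delta,0))$. The laws of the segments are therefore tight. The process is Feller, so by the Krylov--Bogoliubov theorem a subsequence of their time averages converges to an invariant measure.

By (\ref{pers}), the bounded continuous function $\kappa(|x(0)|)$ has mean at least $3\vartheta/4$ under this measure. Under the law of $(S^*_{[0]},0)$ its mean is $c=\vartheta/2$. The two measures are different.
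\end{proof}

\begin{remark}
The noise in Theorem \ref{two} has to be degenerate: for a regular potential and invertible $\sigma$ there is at most one invariant measure \cite{HMS}. We do not know whether the Lyapunov exponent of (\ref{model}) can be positive when $\sigma$ is invertible and $a\delta$ is small. Nor do we know whether the potentials in Theorems \ref{lyap} and \ref{two} can be replaced by indicator functions. The dimension six and the constant $1/8$ are not claimed to be optimal.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{AR} I. Asiminoaei, A. R\u{a}\c{s}canu, Approximation and simulation of stochastic variational inequalities -- splitting up method, \emph{Numer. Funct. Anal. Optim.} 18 (1997), 251--282.
\bibitem{Bn} M. Bena\"im, Stochastic persistence, arXiv:1806.08450.
\bibitem{Be} M. V. Berry, Quantal phase factors accompanying adiabatic changes, \emph{Proc. Roy. Soc. London A} 392 (1984), 45--57.
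\bibitem{BS} O. Butkovsky, M. Scheutzow, Invariant measures for stochastic functional differential equations, arXiv:1703.05120.
\bibitem{Ce} E. C\'epa, Probl\`eme de Skorohod multivoque, \emph{Ann. Probab.} 26 (1998), 500--532.
\bibitem{DM} B. Diomande, L. Maticiuc, Multivalued stochastic delay differential equations and related stochastic control problems, arXiv:1305.7003.
\bibitem{Dr} R. D. Driver, Linear differential systems with small delays, \emph{J. Differential Equations} 21 (1976), 148--166.
\bibitem{FR} R. Filliger, P. Reimann, Brownian gyrator: a minimal heat engine on the nanoscale, \emph{Phys. Rev. Lett.} 99 (2007), 230602.
\bibitem{FS} V. Fromion, M. G. Safonov, Popov--Zames--Falb multipliers and continuity of the input/output map, \emph{6th IFAC Symposium on Nonlinear Control Systems}, Stuttgart, 2004.
\bibitem{HMS} M. Hairer, J. C. Mattingly, M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, \emph{Probab. Theory Related Fields} 149 (2011), 223--259.
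\bibitem{Ha} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, 1966.
\bibitem{HVL} J. K. Hale, S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.
\bibitem{HDC} W. P. Heath, S. Das, J. Carrasco, Multipliers for forced Lurye systems with slope-restricted nonlinearities, arXiv:2512.24453.
\bibitem{He} M. R. Herman, Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2, \emph{Comment. Math. Helv.} 58 (1983), 453--502.
\bibitem{Ka} T. Kato, On the adiabatic theorem of quantum mechanics, \emph{J. Phys. Soc. Japan} 5 (1950), 435--439.
\bibitem{KhS} A. Kharitenko, C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.
\bibitem{KW} M. S. Kinnally, R. J. Williams, On existence and uniqueness of stationary distributions for stochastic delay differential equations with positivity constraints, \emph{Electron. J. Probab.} 15 (2010), 409--451.
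\bibitem{KS} V. V. Kulkarni, M. G. Safonov, Incremental positivity nonpreservation by stability multipliers, \emph{IEEE Trans. Automat. Control} 47 (2002), 173--177.
\bibitem{LN} N. Lingala, N. Sri Namachchivaya, Perturbations of linear delay differential equations at the verge of instability, arXiv:1403.3029.
\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968), 89--108.
\end{thebibliography}

\end{document}
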